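\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\hX}{\widehat X}
\newcommand{\eps}{\varepsilon}

\title{On the Worst-Case Optimality of Fixed-Point-Type Iterations among Matrix-Arithmetic Algorithms for Stochastic Continuous-time Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structure-preserving doubling algorithm solves a deterministic algebraic Riccati equation to accuracy $\eps$ with $O(\log\log(1/\eps))$ matrix products and inversions. We ask whether the stochastic continuous-time equation (SCARE) admits such an algorithm. We give a negative answer for algorithms built from linear combinations, transposes, products and inverses of $n\times n$ matrices and from exact solutions of deterministic Riccati and Lyapunov equations.
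With one arbitrarily weak noise channel and $n$ at least of order $\log^3(1/\eps)$, $\Theta(\log(1/\eps))$ operations are necessary and sufficient, provided that the computation stays defined and bounded under small complex perturbations of the data. The scalar coefficients may be chosen from the data in any way, and the FP-CARE iteration of Huang, Kuo, Li and Lin attains the bound.
For fixed $n$, a rational iteration with fixed coefficients, bounded in the same sense, needs $\Omega(n^2)$ operations per step to converge quadratically on a set of positive measure.
Finally, if the noise raises the optimal cost by a factor of at most $\kappa$, FP-CARE takes $O(\kappa\log(1/\eps))$ steps in every dimension. We exhibit SCAREs of exponentially large order on which every rational algorithm of the class, and every one with bounded growth factor, needs $\Omega(\kappa\log(1/\eps))$ operations.
\end{abstract}

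\section{Introduction}
Consider a linear control system driven by multiplicative white noise,
\[
 dx=(Ax+Bu)\,dt+\sum_{i=1}^r(A_0^ix+B_0^iu)\,dw_i,\qquad x(0)=x_0\in\mathbb R^n,
\]
together with the cost
\[
 E\int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^{\top}
 \begin{bmatrix}Q&L\\L^\top&R\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}dt,
 \qquad R>0,\quad Q-LR^{-1}L^\top\ge0 .
\]
The state-dependent Riccati technique produces one such problem at every frozen state of a nonlinear system \cite{hkll1}. The usual assumptions are that
\begin{description}
\item[(c1)] the system is mean-square stabilizable;
\item[(c2)] the system is stochastically detectable through the cost.
\end{description}
The optimal cost is then $x_0^\top X_*x_0$, where $X_*$ is the unique positive semi-definite (PSD) stabilizing solution \cite{dms} of the stochastic continuous-time algebraic Riccati equation (SCARE)
\begin{multline}\label{eq:scare}
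 \mathcal R(X)\equiv A^\top X+XA+Q+\Pi_{11}(X)\\
 -(XB+L+\Pi_{12}(X))(R+\Pi_{22}(X))^{-1}(XB+L+\Pi_{12}(X))^\top=0 .
\end{multline}
Here $\Pi_{jk}(X)$ are the blocks of $\Pi(X)=\sum_{i=1}^r[A_0^i\ B_0^i]^\top X[A_0^i\ B_0^i]$.

When $\Pi=0$, \eqref{eq:scare} is a deterministic CARE. The structure-preserving doubling algorithm (SDA) \cite{cfl,hll} solves it with quadratic convergence and a fixed number of $n\times n$ products and inversions per step. The methods for $\Pi\ne0$ each give up one of these two properties. Newton's method \cite{dh} converges quadratically, but every step is a generalized Lyapunov equation in $O(n^2)$ unknowns. The doubling iteration of Guo and Liang \cite{gl} converges quadratically, but its $k$th step involves matrices of order $(r+1)^{2^k}n$, which limits its practical use \cite{hkll2}. The modified Newton method \cite{guo} has cheap steps and converges linearly. So does the method of Huang, Kuo, Li and Lin \cite{hkll1,hkll2}, which we call FP-CARE: starting from $X_0=0$, it replaces $\Pi(X)$ in \eqref{eq:scare} by $\Pi(X_k)$ and takes $X_{k+1}$ to be the stabilizing solution of the resulting CARE. For the linear equation, Krylov methods \cite{damm}, extrapolation \cite{rre} and improved splittings \cite{cl} are used to speed up the fixed-point iteration.

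This paper asks whether one can have both properties, as in the deterministic case. We work with \emph{matrix programs} (Definition~\ref{def:prog}). In these, linear combinations and transposes are free, and a product, an inverse or an exact solution of a deterministic Riccati or Lyapunov equation counts as one operation. A program is \emph{rational} if it solves no such equation. It is \emph{robust} if, with its scalar coefficients held fixed, it stays defined and has a bounded output for complex data in a small ball (Definition~\ref{def:rob}). We obtain the following four results.

\begin{description}
\item[(i)] \emph{FP-CARE is optimal for weak noise.} Take $r=1$ and data within $\eta\le1/10$ of the trivial equation $X^2=I$. For every $s$ and every $n\ge Cs^3$ there is one such SCARE on which all robust programs with $s$ operations have error at least $\eta^{Cs}$ (Theorem~\ref{thm:main}). The coefficients may be chosen with full knowledge of the equation and its solution, so adaptive shifts, line searches and Krylov or extrapolation coefficients do not help a robust run. FP-CARE has error at most $\eta^{2k}$ after $3k$ operations. The worst-case cost is therefore $\Theta(\log(1/\eps))$ for large $n$, against $O(\log\log(1/\eps))$ without noise.

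\item[(ii)] \emph{Doubling the number of correct digits costs $\Omega(n^2)$ operations.} Fix $n\ge20$. A uniformly robust rational iteration with fixed coefficients and $c$ operations per step has R-order at most $\exp(3000c/n^2)$ on almost every SCARE in the ball (Theorem~\ref{thm:order}).

\item[(iii)] \emph{The growth of the matrices in \cite{gl} is unavoidable.} If a robust iteration with fixed coefficients reaches an error $\exp(-\Omega(2^k))$ in all dimensions with $O(k)$ products and inversions of block matrices, then these have $\exp(\Omega(2^k/k))$ block rows (Theorem~\ref{thm:block}).

\item[(iv)] \emph{FP-CARE is optimal for strong noise among dimension-independent methods.} If $X_*\le\kappa X_1$, then FP-CARE has relative error at most $(1-1/\kappa)^k$ (Proposition~\ref{prop:upper}). On an explicit SCARE of order $\exp(O(\kappa\log(1/\eps)))$, every rational program needs $\Omega(\kappa\log(1/\eps))$ operations, with no robustness assumption. The same holds for general programs with bounded growth factor (Theorem~\ref{thm:kappa}).
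\end{description}

These are lower bounds for a model of computation, and not for arbitrary arithmetic. The model does not contain Kronecker products, entrywise operations, low-rank truncation, or constant matrices other than the identity. The constants are large and have not been optimized.

We know of no earlier lower bound for \eqref{eq:scare} in a model that admits doubling. The matrix-vector bounds for linear systems, of which \cite{dem} is the most recent known to us, do not allow a matrix to be squared. Counting only nonscalar matrix operations goes back to Paterson and Stockmeyer \cite{ps}. The closest work in method is Nisan's rank bound for the palindrome polynomial in noncommuting variables \cite{nisan}; see \cite{hw} for circuits with inverses. Lemma~\ref{lem:sep} adapts that idea to approximation, to a fixed matrix size and to exact Riccati solves. The passage to data-dependent coefficients follows the hitting-set idea of Heintz and Schnorr \cite{hs}. The ranks of the terms in the Neumann series of a generalized Lyapunov equation have been studied from the side of upper bounds in \cite{bb}.

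Section~\ref{sec:prog} defines matrix programs and gives the upper bounds for weak noise. Sections~\ref{sec:fixed} and~\ref{sec:adapt} prove the lower bounds for fixed and for adaptive coefficients. Section~\ref{sec:strong} treats strong noise, and Section~\ref{sec:concl} concludes. Throughout, $\|\cdot\|$ is the spectral norm, $\top$ is the transpose without conjugation, and a stable matrix has its spectrum in the open left half-plane.

\section{Matrix Programs and the FP-CARE Method}\label{sec:prog}

\begin{definition}\label{def:prog}
A \emph{matrix program} of length $s$ computes $n\times n$ matrices $W_1,\dots,W_s$. Before step $k$, the \emph{available} matrices are $I$, the data, $W_1,\dots,W_{k-1}$ and their transposes. An \emph{operand} is a linear combination of available matrices with complex coefficients. Each $W=W_k$ is obtained from operands $F_i$ in one of three ways:
\begin{description}
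\item[(P)] $W=F_1F_2$;
\item[(I)] $W=F_1^{-1}$;
\item[(S)] $F_1W+WF_2-WF_3W+F_4=0$, with $F_1-WF_3$ and $F_2-F_3W$ stable.
\end{description}
The \emph{output} $\hX$ is an operand formed after step $s$. The program \emph{breaks down} if some $W_k$ does not exist. It is \emph{rational} if it has no step (S).
\end{definition}

Step (S) covers CAREs and stable Lyapunov and Sylvester equations. An algorithm may choose its coefficients, its operations and its stopping time from the data. Each of its runs is then a program, whose coefficients are the numbers that were actually used.

\begin{proposition}\label{prop:basic}
The matrix $W$ in {\rm(S)} is unique. Where a program does not break down, all its matrices are holomorphic functions of the data. On block diagonal data the program acts block by block, and if the data are multiples of $I$, then so are all its matrices.
\end{proposition}
\begin{proof}
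Two solutions of (S) satisfy $(F_1-WF_3)(W-W')+(W-W')(F_2-F_3W')=0$, so they coincide. The linearization of (S) is a Sylvester operator with stable coefficients, and the implicit function theorem gives holomorphy. By uniqueness, $W$ commutes with every invertible matrix that commutes with its operands. The same is true in (P) and (I), and the last two claims follow.
\end{proof}

In Sections~\ref{sec:prog}--\ref{sec:adapt} we take $r=1$, $B=R=I$, $L=B_0^1=0$ and $A_0^1=N$. Then \eqref{eq:scare} becomes
\begin{equation}\label{eq:model}
 A^\top X+XA+N^\top XN-X^2+Q=0 .
\end{equation}
Write $Z=(A,N,Q)$ and $Z_0=(0,0,I)$. For $0<\eta\le1/10$, let $\cB_n(\eta)$ be the set of complex $n\times n$ data with $Q=Q^\top$ and
\[
 \|Z-Z_0\|\equiv\max\{\|A\|,\|N\|,\|Q-I\|\}<\eta .
\]

\begin{definition}\label{def:rob}
A program is \emph{$(\eta,\Lambda)$-robust} in dimension $n$ if it does not break down on $\cB_n(\eta)$ and $\|\hX(Z)\|\le\Lambda$ there.
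A run has \emph{growth factor} at most $\Gamma\ge2$ if all available matrices have norm at most $\Gamma$, the moduli of the coefficients of each operand sum to at most $\Gamma$, and each step (S) satisfies
\[
\int_0^\infty\|e^{t(F_1-WF_3)}\|\,\|e^{t(F_2-F_3W)}\|\,dt\le\Gamma .
\]
\end{definition}

Robustness restricts only the output, and our theorems allow $\Lambda$ to be exponentially large in the length. Padding the data with a block $Z_0$ shows that robustness in dimension $n$ implies robustness in every smaller dimension.

\begin{proposition}\label{prop:weak}
For $Z\in\cB_n(\eta)$, equation \eqref{eq:model} has a unique solution $X(Z)$ with $\|X(Z)-I\|\le1/4$. It is holomorphic in $Z$, and for real $Z$ it is the PSD stabilizing solution. Moreover,
\begin{description}
\item[(i)] $k\ge1$ steps of FP-CARE form an $(\eta,5/4)$-robust program of length at most $3k$ with error at most $\eta^{2k}$;
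\item[(ii)] $k$ steps of $X\leftarrow X+\frac12\mathcal R(X)$, started at $I$, form an $(\eta,5/4)$-robust rational program of length at most $5k$ with error at most $(4\eta)^{k+1}$.
\end{description}
\end{proposition}
\begin{proof}
For $\|Y\|\le5\eta/2$ and $\|H\|\le5/4$ put
\[
 \Theta_H(Y)=\tfrac12\left[A^\top(I+Y)+(I+Y)A-Y^2+Q-I+N^\top HN\right].
\]
Then $\|\Theta_H(Y)\|\le\frac74\eta+\frac{15}4\eta^2\le\frac52\eta$ and
\begin{equation}\label{eq:lip}
 \|\Theta_H(Y)-\Theta_{H'}(Y')\|\le\tfrac72\eta\|Y-Y'\|+\tfrac12\eta^2\|H-H'\| .
\end{equation}
Thus $Y\mapsto\Theta_{I+Y}(Y)$ is a contraction with constant $4\eta$. With $X=I+Y$, it is the iteration in (ii), and its fixed points are the solutions of \eqref{eq:model}. This proves (ii), existence and holomorphy, and the case $\eta=1/10$ gives uniqueness. For real data, $X$ is symmetric, $X\ge\frac34I$, and $(A-X)+(A-X)^\top+N^\top N<0$. Hence the closed loop is mean-square stable.

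If $\|X_k\|\le5/4$, then $\Theta_{X_k}$ has a fixed point $Y$. Since $A-I-Y$ and $A^\top-I-Y$ are stable, $I+Y$ is the next FP-CARE iterate $X_{k+1}$. By \eqref{eq:lip}, $\|X_{k+1}-X\|\le\eta^2(2-7\eta)^{-1}\|X_k-X\|$. As $\|X\|\le5/4<2-7\eta$, this gives (i).
\end{proof}

\begin{remark}\label{rem:sda}
The model admits doubling when $N=0$. The SDA \cite{cfl} with shift $1$ starts from a triple $(E_0,G_0,H_0)=(0,I,I)+O(\eta)$. It sets $E_{k+1}=E_k(I+G_kH_k)^{-1}E_k$ and changes $G_k$ and $H_k$ by $O(\|E_k\|^2)$. For $\eta$ below an absolute constant, induction gives $\|E_{k+1}\|\le\|E_k\|^2$ on the complex ball. Thus, on the data with $N=0$, a robust rational program of length $O(\log\log(1/\eps))$ reaches accuracy $\eps$ in every dimension.
\end{remark}

\section{Convergence Analysis for Programs with Fixed Coefficients}\label{sec:fixed}
We couple two independent SCAREs weakly through one entry of $Q$. To first order, the response of the solution is a function of the two sets of data that needs very many separated terms. In a program, on the other hand, an operation multiplies the number of separated terms by little more than a constant.

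We first show that the drift and one noise matrix can simulate two noise matrices. This is a nilpotent variant of the effect of the M\"obius transformation in \cite{gl}. For $a,\mu>0$ and a pair $K=(K_1,K_2)$ of square matrices, let
\begin{equation}\label{eq:gadget}
 A_a=\begin{bmatrix}0&0\\aI&0\end{bmatrix},\qquad
 N[K]=\mu\begin{bmatrix}K_1-K_2&\frac2aK_2\\0&0\end{bmatrix},
\end{equation}
and let $\mathcal L(Y)=2Y-A_a^\top Y-YA_a$.

\begin{lemma}\label{lem:gadget}
In the partition of \eqref{eq:gadget},
\begin{gather*}
 [\mathcal L^{-1}(F)]_{11}=\tfrac12F_{11}+\tfrac a4(F_{12}+F_{21})+\tfrac{a^2}4F_{22},\\
 [\mathcal L^{-1}(N[K]^\top HN[K'])]_{11}=\tfrac{\mu^2}2\left(K_1^\top H_{11}K_1'+K_2^\top H_{11}K_2'\right).
\end{gather*}
\end{lemma}
\begin{proof}
The equation $\mathcal L(Y)=F$ reads $2Y_{22}=F_{22}$, $2Y_{12}=aY_{22}+F_{12}$, $2Y_{21}=aY_{22}+F_{21}$ and $2Y_{11}=a(Y_{12}+Y_{21})+F_{11}$. This gives the first formula. Let $[P\ S]$ and $[P'\ S']$ be the first block rows of $N[K]$ and $N[K']$. By the first formula, the left side of the second equals
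\[
 \tfrac12(P+\tfrac a2S)^\top H_{11}(P'+\tfrac a2S')+\tfrac12(\tfrac a2S)^\top H_{11}(\tfrac a2S').
\]
Now use $P+\frac a2S=\mu K_1$ and $\frac a2S=\mu K_2$, and likewise for $K'$.
\end{proof}

Fix $\ell\ge1$ and put $q=2^\ell$ and $p=q^2$. Take orthonormal vectors $e_u$ and $f_u$, indexed by the words $u$ over $\{1,2\}$ of length at most $\ell$, except that $e_\emptyset=f_\emptyset\equiv e$. They form two binary trees with a common root and span a space of dimension $4q-3$. For a $q\times q$ matrix $x=(x_{vu})$ indexed by the words of length $\ell$, define $K(x)=(K_1,K_2)$ by
\[
 K_ie_u=e_{ui}\ \ (|u|<\ell),\qquad
 K_ie_u=\frac{\delta_{i1}}q\sum_{|v|=\ell}x_{vu}f_v\ \ (|u|=\ell),\qquad
 K_if_{vj}=\delta_{ij}f_v .
\]
Each $K_i$ maps $2\ell+1$ mutually orthogonal levels cyclically into one another. Hence $\|K_i\|\le1$ whenever all $|x_{vu}|\le1$.

Set $a=\eta^2/5$, $\mu=a^2/2$ and $\hat e=(e^\top,0)^\top$. For $\theta=(x,y,\tau)\in\mathbb C^\nu$, where $\nu=2p+1$, let $Z(\theta)$ consist of
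\begin{equation}\label{eq:family}
\begin{gathered}
 A=A_a\oplus A_a,\qquad N=N[K(x)]\oplus N[K(y)],\\
 Q=I-A-A^\top-N^\top N+a\tau\begin{bmatrix}0&\hat e\hat e^\top\\\hat e\hat e^\top&0\end{bmatrix}.
\end{gathered}
\end{equation}
These matrices have order $n_\ell=16q-12$. For $\|\theta\|_\infty\le1$ we have $\|N\|\le2a$ and $\|Q-I\|\le4a$, so $Z(\theta)\in\cB_{n_\ell}(\eta^2)$. For a matrix $M$ of order $n_\ell$, let $M_\star$ be the entry that lies in the row of $\hat e$ in the first summand and in the column of $\hat e$ in the second. Put $g(\theta)=X(Z(\theta))_\star$.

\begin{lemma}\label{lem:kernel}
With $\beta=(a^4/8)^{2\ell+1}$ and $\langle x,y\rangle=\sum_{u,v}x_{vu}y_{vu}$,
\[
 \partial_\tau g(x,y,0)=\frac a2\sum_{j\ge0}\Big(\frac\beta p\Big)^j\langle x,y\rangle^j .
\]
\end{lemma}
\begin{proof}
At $\tau=0$ the solution is $X=I$. Differentiating \eqref{eq:model}, we find that the upper right block $Y$ of $\partial_\tau X$ satisfies $\mathcal L(Y)=N[K(x)]^\top YN[K(y)]+a\hat e\hat e^\top$. By Lemma~\ref{lem:gadget},
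\[
 Y_{11}=\tfrac a2ee^\top+\tfrac{a^4}8\sum_{i=1}^2K_i(x)^\top Y_{11}K_i(y).
\]
Writing $K_w$ for the product along a word $w$, we obtain
\[
e^\top Y_{11}e=\frac a2\sum_w\Big(\frac{a^4}8\Big)^{|w|}\big(e^\top K_w(x)e\big)\big(e^\top K_w(y)e\big).
\]
Only words whose length is a multiple of $2\ell+1$ return to $e$. For each pair $(u,v)$ there is exactly one word of length $2\ell+1$ that passes through the entry $x_{vu}$, and it maps $e$ to $(x_{vu}/q)e$. All other words of that length map $e$ to $0$. The formula follows.
\end{proof}

Let $\hX^{[m]}$ be the Taylor polynomial of degree $m$ of the output at $Z_0$, and put $\hat g_m(\theta)=\hX^{[m]}(Z(\theta))_\star$.

\begin{lemma}\label{lem:sep}
Let a program have length $s$, with $s_1$ steps of type {\rm(S)}, and suppose that it does not break down at $Z_0$. Then $\partial_\tau\hat g_m(x,y,0)$ is a sum of at most
\begin{equation}\label{eq:D}
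 D=(m+1)\,9^s\binom{m+s_1}{s_1}
\end{equation}
products of a polynomial in $x$ and a polynomial in $y$.
\end{lemma}
\begin{proof}
Run the program on $Z_0+\zeta(Z(\theta)-Z_0)$. Each of its matrices $M$ is a power series in $\zeta$ whose coefficients are polynomials in $\theta$. By Proposition~\ref{prop:basic}, at $\tau=0$ we have $M=M'\oplus M''$, where $M'$ depends only on $(x,\zeta)$ and $M''$ only on $(y,\zeta)$. Both are multiples of $I$ at $\zeta=0$. Let $M^\sharp$ be the upper right block of $\partial_\tau M$ at $\tau=0$.

A \emph{term of order $i$} is a matrix $\zeta^iu(x,\zeta)v(y,\zeta)^\top$, where the vectors $u$ and $v$ are power series in $\zeta$ with polynomial coefficients. We say that $M$ has \emph{profile} $\phi(\lambda)=\sum_i\phi_i\lambda^i$ if $M^\sharp$ is a sum containing at most $\phi_i$ terms of order $i$ for each $i$. Let $\phi$ be the sum of the profiles of all available matrices. Then every operand has profile $\phi$. Initially we may take $\phi=1$, because $Q^\sharp=\zeta a\hat e\hat e^\top$ and the other data contribute nothing.

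In steps (P) and (I) we have, respectively,
\[
 W^\sharp=F_1^\sharp F_2''+F_1'F_2^\sharp,\qquad W^\sharp=-W'F_1^\sharp W'' .
\]
So $W$ has profile $2\phi$. In step (S), differentiation gives $U'W^\sharp+W^\sharp V''=G$, where $U=F_1-WF_3$, $V=F_2-F_3W$ and
\[
 G=-F_1^\sharp W''-W'F_2^\sharp+W'F_3^\sharp W''-F_4^\sharp .
\]
Write $U'=\alpha I+\zeta\Delta(x,\zeta)$. Since $U$ and $V$ are stable at $\zeta=0$, the power series $\alpha I+V''$ is invertible, and
\[
 W^\sharp=\sum_{j\ge0}(-\zeta\Delta)^j\,G\,(\alpha I+V'')^{-j-1}.
\]
So $W$ has profile $4\phi/(1-\lambda)$.

The matrix $W^\top$ is produced from the transposed operands by a step of the same type, and it obeys the same bounds. Hence a step (P) or (I) replaces $\phi$ by at most $9\phi$, and a step (S) replaces it by at most $9\phi/(1-\lambda)$, coefficient by coefficient. The output has profile $9^s(1-\lambda)^{-s_1}$, so it has at most $9^s\binom{m+s_1}{s_1}$ terms of order at most $m$. Truncate each of them at degree $m$ in $\zeta$, and expand its factor $u$ in powers of $\zeta$. This gives at most $m+1$ separated products per term. Finally set $\zeta=1$ and take the entry $\star$.
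\end{proof}

To pass from complex to real data we use the following consequence of the Remez inequality. Its proof is in the Appendix. Put $h=(24\nu)^{-2}$ and $\mathcal C=[-h,h]^\nu$.

\begin{lemma}\label{lem:remez}
Let $f$ be holomorphic with $|f|\le M$ for $\|\theta\|_\infty<1$. If $|f|\le\delta$ on a subset of $\mathcal C$ with at least half its volume, then $|f(\theta)|\le5\sqrt{M\delta}$ for all complex $\theta$ with $\|\theta\|_\infty\le h/2$.
\end{lemma}

\begin{theorem}\label{thm:core}
Let $\ell,d\ge1$ and $m=125\ell d$. Suppose that a program is $(\eta,\eta^{-\ell d})$-robust in dimension $n_\ell$ and that the number $D$ in \eqref{eq:D} is less than $\binom{p+d}d$. Then
\begin{equation}\label{eq:bad}
 |\hat g_m(\theta)-g(\theta)|>\eta^{123\ell d}
\end{equation}
on more than half of $\mathcal C$. At every $\theta\in\mathcal C$ satisfying \eqref{eq:bad},
\[
\|\hX(Z(\theta))-X(Z(\theta))\|\ge\eta^{124\ell d}.
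\]
\end{theorem}
\begin{proof}
Put $\Lambda=\eta^{-\ell d}$ and $f=\hat g_m-g$. On $\cB_{n_\ell}(\eta^2)$, Cauchy's estimate bounds the homogeneous part of degree $j$ of $\hX$ by $\Lambda\eta^j$. Therefore, for $\|\theta\|_\infty\le1$,
\begin{equation}\label{eq:tail}
 |f(\theta)|\le2\Lambda,\qquad \|\hX(Z(\theta))-\hX^{[m]}(Z(\theta))\|\le\Lambda\eta^m=\eta^{124\ell d}.
\end{equation}

Let $\sigma$ be the maximum of $|f|$ for $\|\theta\|_\infty\le h/2$. Write $\partial_\tau f(x,y,0)=\sum c_{\alpha\alpha'}x^\alpha y^{\alpha'}$, and consider the matrix
\[
 \mathsf H=\big[c_{\alpha\alpha'}(h/2)^{|\alpha|+|\alpha'|}\big]_{|\alpha|,|\alpha'|\le d}
\]
of order $\binom{p+d}d$. Cauchy's estimate in $\tau$ and Parseval's identity in $(x,y)$ give $\|\mathsf H\|\le2\sigma/h$. By Lemmas~\ref{lem:sep} and~\ref{lem:kernel}, $\mathsf H$ is the difference of a matrix of rank at most $D$ and a diagonal matrix with entries at least $\frac a2(\beta h^2/4p)^d$. The first matrix is singular, so
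\[
 \sigma\ge\frac{ah}4\Big(\frac{\beta h^2}{4p}\Big)^d\ge\eta^{60\ell d}.
\]
Here we used $a/4\ge\eta^4$, $h\ge\eta^{5\ell}$, $\beta\ge\eta^{39\ell}$ and $4p\le\eta^{-2\ell}$.

If \eqref{eq:bad} failed on at least half of $\mathcal C$, then Lemma~\ref{lem:remez} would give $\sigma^2\le50\eta^{122\ell d}<\eta^{120\ell d}$, a contradiction. The last claim follows from \eqref{eq:bad} and \eqref{eq:tail}.
\end{proof}

The R-order of a sequence of errors $\eps_k\to0$ is the supremum of $1$ and of all $\omega>1$ with $\limsup_k\eps_k^{1/\omega^k}<1$. Quadratic convergence gives R-order at least $2$.

\begin{theorem}\label{thm:order}
Let $n\ge20$. Let $\hX_k$, $k\ge1$, be the outputs of rational programs of length at most $s_0+ck$ whose coefficients do not depend on the data. Suppose that they are all $(\eta,\Lambda)$-robust in dimension $n$, with the same $\eta$ and $\Lambda$. Then, for almost every real $Z\in\cB_n(\eta)$, the sequence $\hX_k(Z)$ does not converge to $X(Z)$ with an R-order greater than $\exp(3000c/n^2)$.
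\end{theorem}
\begin{proof}
Take the largest $\ell$ with $n_\ell\le n$. Then $p>n^2/1024$ and $p-1\ge3p/4$, so that $\omega_0\equiv9^{c/(p-1)}\le\exp(3000c/n^2)$. Let $\omega>\omega_1>\omega_0$ and $d=\lceil\omega_1^k\rceil$. For large $k$ we have $\Lambda\le\eta^{-\ell d}$ and
\[
 \binom{p+d}d\ge\frac{d^p}{p!}>(125\ell d+1)\,9^{s_0+ck}.
\]
Let $\mathcal K$ be the closure of $\cB_n(\eta^2)$. By Theorem~\ref{thm:core}, after padding with $Z_0$,
\begin{equation}\label{eq:supK}
 \sup_{\mathcal K}\|\hX_k-X\|\ge\eta^{124\ell\lceil\omega_1^k\rceil}\qquad\text{for large }k.
\end{equation}

Suppose that $\limsup_k\|\hX_k-X\|^{1/\omega^k}<1$ on a real set of positive measure. Then there are an integer $j$ and a real set $S$ of positive measure on which $\|\hX_k-X\|\le\exp(-\omega^k/j)$ for all $k\ge j$. Such a set is not pluripolar. By the two-constants theorem \cite[Section~4.5]{klimek}, there is a $\gamma\in(0,1]$ such that every bounded holomorphic $f$ on $\cB_n(\eta)$ satisfies
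\[
\sup_{\mathcal K}|f|\le\big(\sup_S|f|\big)^\gamma\big(\sup_{\cB_n(\eta)}|f|\big)^{1-\gamma}.
\]
Applied to the entries of $\hX_k-X$, this bounds the left side of \eqref{eq:supK} by $O(\exp(-\gamma\omega^k/j))$, which contradicts \eqref{eq:supK}. Now let $\omega$ decrease to $\omega_0$ along a sequence.
\end{proof}

For comparison, a Newton step can be carried out in exact arithmetic with $O(n^2)$ matrix products, by conjugate gradients on the normal equations. That method uses data-dependent coefficients.

We next let the dimension grow with the accuracy. For an integer $T\ge100$, choose $\ell=\lceil\frac23\log_2T\rceil$ and $d=\lceil T/\ell\rceil$. Since $d\le T\le2^{3\ell/2}$, we have $p/d\ge2^{\ell/2}$. Hence
\begin{equation}\label{eq:choice}
 T\le\ell d\le2T,\qquad n_\ell<32T^{2/3},\qquad\binom{p+d}d\ge\Big(\frac pd\Big)^d\ge2^{T/2}.
\end{equation}

A \emph{block step of width $w$} multiplies two, or inverts one, $w\times w$ block matrices whose blocks are operands. All blocks of the result become available.

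\begin{theorem}\label{thm:block}
Let $T\ge100$ and $n\ge32T^{2/3}$. Suppose that a program consists of block steps of widths $w_1,\dots,w_s$, is $(\eta,\eta^{-T})$-robust in dimension $n$, and has error less than $\eta^{248T}$ at every real $Z\in\cB_n(\eta)$. Then
\[
 \prod_{k=1}^s(2w_k)^4\ge\frac{2^{T/2}}{250T+1}.
\]
\end{theorem}
\begin{proof}
Repeat the proof of Lemma~\ref{lem:sep}. A block step creates $2w^2$ matrices, counting transposes. Each has profile $2w\phi$ for a product and $w^2\phi$ for an inverse. Thus $\phi$ grows by a factor of at most $(2w)^4$, and the lemma holds with $D=(m+1)\prod_k(2w_k)^4$. The proof of Theorem~\ref{thm:core} uses the steps of the program only through that lemma. With the choice \eqref{eq:choice}, the assumed accuracy therefore forces $D\ge2^{T/2}$, while $m\le250T$.
\end{proof}

For $s=O(k)$ and $T$ proportional to $2^k$, this gives $\max_jw_j\ge\exp(\Omega(2^k/k))$. The widths in \cite{gl} are $\exp(\Theta(2^k))$.

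\section{Convergence Analysis for Programs with Adaptive Coefficients}\label{sec:adapt}
Theorem~\ref{thm:core} finds a hard equation for each program. To treat coefficients that depend on the data, we need one equation that is hard for all programs. We obtain it as a direct sum of members of the family \eqref{eq:family}. Few summands are needed, because programs depend on few parameters.

\begin{lemma}\label{lem:param}
Fix $s,m\ge1$ and the dimension. There is a matrix-valued polynomial $P(\xi,Z)$, of degree at most $4sm$ in $\xi\in\mathbb C^u$ with $u=O(s^2)$, that has the following property. For every program of length $s$ that does not break down at $Z_0$, there is a $\xi$ with $\hX^{[m]}=P(\xi,\cdot)$.
\end{lemma}
\begin{proof}
For each matrix $M$ of the program put $\widetilde M=M-M(Z_0)$, and recall that $M(Z_0)$ is a multiple of $I$. Each $\widetilde F_i$ is a linear combination of $O(s)$ earlier matrices $\widetilde M$. Expand the equation that defines $W$ about the values at $Z_0$. In (I) we use $F_1W=I$. The coefficient of $\widetilde W$ in this expansion is a nonzero scalar, by invertibility in (I) and by stability in (S). Dividing by it, we express $\widetilde W$ in all three cases as a linear combination of monomials of degree $1$, $2$ or $3$ in $\widetilde F_1,\dots,\widetilde F_4,\widetilde W$. The monomial $\widetilde W$ itself does not occur.

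Let $\xi$ list the coefficients of all these monomials, the coefficients of all operands, and the scalar $\hX(Z_0)$. It has $O(s^2)$ entries. For arbitrary $\xi$, the relations determine the homogeneous part of degree $j$ of $\widetilde W_k$, by recursion on $k$ and $j$.

We claim that this part has degree at most $2k(2j-1)$ in $\xi$. By induction, the part of degree $j$ of an operand at step $k$ has degree at most $2k(2j-1)-1$ in $\xi$. This settles the linear monomials. A monomial with $i\ge2$ factors involves only parts of degree less than $j$, and it contributes degree at most $1+2k(2j-i)\le2k(2j-1)$. This proves the claim. Forming the output adds one more to the degree.
\end{proof}

We use two standard facts. First, $v\ge u'$ real polynomials of degree at most $\delta$ in $u'$ variables have at most $(8e\delta v/u')^{u'}$ sign patterns (Warren's bound, in the form given in \cite{gj}). Second, for a probability measure and a family of measurable sets of Vapnik--Chervonenkis (VC) dimension at most $v$, there are $O(v)$ points that meet every set of measure at least $1/2$ in the family \cite{hwelzl}.

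\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $s\ge1$, $0<\eta\le1/10$ and $n\ge Cs^3$, there is a real $Z_*\in\cB_n(\eta)$ such that every program of length at most $s$ that is $(\eta,\eta^{-s})$-robust in dimension $n$ satisfies
\[
 \|\hX(Z_*)-X(Z_*)\|\ge\eta^{Cs}.
\]
\end{theorem}
\begin{proof}
By adding idle steps we may assume that the length is exactly $s$. Take $T=100s$ in \eqref{eq:choice}. Then $m=125\ell d\le25000s$, and
\[
 D\le(m+1)\,9^s\binom{m+s}s\le(9e\cdot25001^2)^s<2^{50s}\le\binom{p+d}d .
\]
Since $s\le\ell d$, Theorem~\ref{thm:core} applies to every program in the statement.

With $P$ as in Lemma~\ref{lem:param} for the dimension $n_\ell$, define
\[
 S_\xi=\big\{\theta\in\mathcal C:\ |P(\xi,Z(\theta))_\star-g(\theta)|^2>\eta^{246\ell d}\big\},\qquad\xi\in\mathbb C^u .
\]
For fixed $\theta$, membership is decided by the sign of a real polynomial of degree at most $8sm$ in $2u$ real variables. If $v\ge2u$ points are shattered by the sets $S_\xi$, then $2^v\le(32e\,smv/u)^{2u}$. Hence the VC dimension is $O(s^2\log(2s))$. There are therefore $b=O(s^2\log(2s))$ points $\theta_1,\dots,\theta_b\in\mathcal C$ that meet every $S_\xi$ containing at least half of $\mathcal C$. Let
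\[
 Z_*=Z(\theta_1)\oplus\dots\oplus Z(\theta_b)\oplus Z_0,
\]
where the last block pads the order to $n$. This is possible for large $C$, because $bn_\ell=O(s^{8/3}\log(2s))$.

Now take any program as in the statement, and let $\xi$ be its parameter. By Theorem~\ref{thm:core}, $S_\xi$ contains more than half of $\mathcal C$, so it contains some $\theta_i$. Both $\hX(Z_*)$ and $X(Z_*)$ are block diagonal. In the $i$th block they differ by at least $\eta^{124\ell d}\ge\eta^{24800s}$.
\end{proof}

\begin{corollary}\label{cor:theta}
Let $0<\eps\le\eta\le1/10$ and $t=\log\eps/\log\eta$. Let $s_*$ be the least $s\ge1$ such that every real $Z\in\cB_n(\eta)$ is solved to accuracy $\eps$ by some $(\eta,\eta^{-s})$-robust program of length at most $s$. The program may depend on $Z$. Then, with an absolute constant $c_0>0$,
\[
 c_0\min\{t,\ n^{1/3}\}\le s_*\le3\lceil t/2\rceil ,
\]
and FP-CARE attains the upper bound.
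\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:weak}(i).
\end{proof}

For rational programs, robustness can be replaced by a condition on the actual run, at the price of a weaker bound.

\begin{corollary}\label{cor:growth}
For all $s\ge1$, $\Gamma\ge2$ and $n\ge Cs^3$, there is a real $Z_*\in\cB_n(1/10)$ on which every rational run of length at most $s$ and growth factor at most $\Gamma$ has error at least $\Gamma^{-6Cs^2}$.
\end{corollary}
\begin{proof}
Take $Z_*$ from Theorem~\ref{thm:main} with $\eta=\frac12\Gamma^{-5s}$. Suppose that the available matrices of the run are perturbed by at most $\delta\le\Gamma^{-5}$. The operands have norm at most $\Gamma^2$ and change by at most $\Gamma\delta$. A product then changes by at most $3\Gamma^3\delta$. An inverse still exists and changes by at most $2\Gamma^3\delta$. Each step thus amplifies the perturbation by at most $\Gamma^5$. Every point of $\cB_n(\eta)$ lies within $\Gamma^{-5s}$ of $Z_*$, so the program is $(\eta,2\Gamma^2)$-robust. Since $2\Gamma^2\le\eta^{-s}$ and $\eta\ge\Gamma^{-6s}$, the theorem gives the claim.
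\end{proof}

In particular, a rational algorithm that converges quadratically, uniformly in $n$ and with a fixed number of operations per step, must have growth factors that are doubly exponential in the number of steps.

\begin{remark}
Replace $X^2$ by $2X-I$ in \eqref{eq:model}. This gives the generalized Lyapunov equation with drift $A-I$ and constant term $Q+I$. The bounds in the proof of Proposition~\ref{prop:weak} remain valid, and Lemma~\ref{lem:kernel} is unchanged. All results of Sections~\ref{sec:fixed} and~\ref{sec:adapt} therefore hold for that equation as well.
\end{remark}

\section{Convergence Analysis for Strong Noise}\label{sec:strong}
We return to the general equation \eqref{eq:scare}. The first FP-CARE iterate $X_1$ is the optimal cost matrix of the noise-free problem. An inequality $X_*\le\kappa X_1$ thus says that the noise raises the cost by a factor of at most $\kappa$. The following bound is a concavity argument of the kind used for value iteration in \cite{lr}.

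\begin{proposition}\label{prop:upper}
Let $X_*$ be the PSD stabilizing solution of \eqref{eq:scare}, and suppose that the CAREs of FP-CARE have stabilizing solutions, as they do under the hypotheses of \cite{hkll1}. If $X_*\le\kappa X_1$ with $\kappa\ge1$, then
\[
 0\le X_*-X_k\le(1-1/\kappa)^kX_*\qquad\text{for all }k\ge0.
\]
\end{proposition}
\begin{proof}
For $H\ge0$, let $V_H(x_0)$ be the infimum of
\[
 \int_0^\infty\begin{bmatrix}x\\u\end{bmatrix}^\top\left(\begin{bmatrix}Q&L\\L^\top&R\end{bmatrix}+\Pi(H)\right)\begin{bmatrix}x\\u\end{bmatrix}dt
\]
over the square integrable solutions of $\dot x=Ax+Bu$ with $x(0)=x_0$. As an infimum of nondecreasing affine functions of $H$, it is nondecreasing and concave in $H$. Completing the square gives $V_{X_k}(x_0)=x_0^\top X_{k+1}x_0$. It also gives $V_{X_*}(x_0)=x_0^\top X_*x_0$, because a mean-square stabilizing feedback stabilizes the drift.

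Let $\rho=1-1/\kappa$, and suppose that $(1-\rho^k)X_*\le X_k\le X_*$, which is true for $k=0$. Then $X_{k+1}\le X_*$ and
\[
 X_{k+1}\ge(1-\rho^k)X_*+\rho^kX_1\ge(1-\rho^{k+1})X_* .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:kappa}
Let $\kappa\ge288$, $0<\eps\le1/64$ and $J=\lfloor\frac\kappa{96}\log\frac1{8\eps}\rfloor$. There is a SCARE of order less than $2^{J+3}$ that satisfies {\rm(c1)} and {\rm(c2)}, has $r=1$ and data of norm at most $4$, and has $\|X_*\|\le24$ and $X_*\le\kappa X_1$, with the following property. Every program of length $s$ whose output on this equation satisfies $\|\hX-X_*\|\le\eps$ has
\begin{description}
\item[(i)] $s\ge J/3$, if it is rational;
\item[(ii)] $s\ge J/(20\log_2\Gamma)$, if the run has growth factor at most $\Gamma$.
\end{description}
\end{theorem}
\begin{proof}
Put $\rho=1-72/\kappa\ge3/4$. Then $\log(1/\rho)\le96/\kappa$, so $\rho^J\ge8\eps$. Also $J\ge6$. Take orthonormal vectors $e_w$, indexed by the words over $\{1,2\}$ with $|w|\le J$, and let $e=e_\emptyset$. Define $K_ie_{wj}=\delta_{ij}e_w$ and $K_ie=0$. Then $\sum_iK_i^\top K_i\le I$, $K_iK_i^\top\le I$ and $K_1K_2^\top=0$. Use \eqref{eq:gadget} with $a=1$ and $\mu^2=2\rho$, so that $\|N[K]\|^2\le12$. With $\hat e=(e^\top,0)^\top$, let $B=L=B_0^1=0$, $R=I$ and
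\[
 A=I_2\otimes(A_a-I),\quad A_0^1=I_2\otimes N[K],\quad
 Q=(1-\rho)I+\begin{bmatrix}1&1\\1&1\end{bmatrix}\otimes\hat e\hat e^\top .
\]

The equation is linear. By Lemma~\ref{lem:gadget} its Neumann series terminates, because the $K_i$ are jointly nilpotent. The solution is
\[
 X_*=\begin{bmatrix}X'+Y&Y\\Y&X'+Y\end{bmatrix},\qquad
 0\le X'_{11}\le\tfrac34I,\qquad Y_{11}=\tfrac12\sum_{|w|\le J}\rho^{|w|}e_we_w^\top ,
\]
where $X'$ and $Y$ correspond to the two summands of $Q$. The map $\mathcal L^{-1}$ is positive, and
\[
 \tfrac13I\le\mathcal L^{-1}(I)=\begin{bmatrix}3/4&1/4\\1/4&1/2\end{bmatrix}\otimes I\le I .
\]
Hence $X_*\ge X_1\ge\frac13(1-\rho)I$. The noise term involves only $X'_{11}$ and $Y_{11}$, so $\|X_*\|\le12\cdot\frac74+\frac94\le24$. Thus $X_*\le\kappa X_1$. Since $X_*>0$ and $Q>0$, the uncontrolled system is mean-square stable, and (c1) and (c2) hold.

The upper right block of $X_*$ has at least $2^J$ singular values that are at least $\rho^J/2$. Put $\Sigma=I\oplus0$ and $\partial M=\Sigma M-M\Sigma$. If $\|\hX-X_*\|\le\eps$, it follows that
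\begin{equation}\label{eq:many}
 \partial\hX\ \text{ has at least $2^J$ singular values that are at least }\rho^J/4 .
\end{equation}
The map $\partial$ obeys the Leibniz rule, and $\partial(M^\top)=-(\partial M)^\top$. It annihilates $I$, $A$ and $A_0^1$, and $\partial Q$ has rank $2$ and nuclear norm $2$.

(i). We have $\partial(F_1F_2)=(\partial F_1)F_2+F_1\partial F_2$ and $\partial(F_1^{-1})=-F_1^{-1}(\partial F_1)F_1^{-1}$. So the sum of the ranks of $\partial M$ over the available matrices grows by a factor of at most $5$ per step. By \eqref{eq:many}, $2^J\le2\cdot5^s$. Since $J\ge6$, this gives $s\ge J/3$.

(ii). Suppose that $\partial M$ has nuclear norm at most $t$ for every available $M$. An operand $F$ has norm at most $\Gamma^2$, and $\partial F$ has nuclear norm at most $\Gamma t$. In steps (P) and (I), $\partial W$ has nuclear norm at most $2\Gamma^3t$. In step (S),
\begin{multline*}
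 (F_1-WF_3)\,\partial W+\partial W\,(F_2-F_3W)\\
 =-(\partial F_1)W-W\partial F_2+W(\partial F_3)W-\partial F_4 .
\end{multline*}
The integral formula for the solution of this Sylvester equation bounds the nuclear norm of $\partial W$ by $4\Gamma^4t\le\Gamma^6t$. Hence $\partial\hX$ has nuclear norm at most $2\Gamma^{6s+1}$. By (i) we have $s\ge1$, and \eqref{eq:many} gives
\[
 2^{J/2}\le(2\rho)^J\le8\Gamma^{6s+1}\le\Gamma^{10s}.\qedhere
\]
\end{proof}

On this equation each FP-CARE step takes three operations, and the growth factor is bounded by an absolute constant. Proposition~\ref{prop:upper} and Theorem~\ref{thm:kappa}(ii) therefore match up to a constant factor. In particular, no method of bounded growth factor can replace $\kappa$ by $\sqrt\kappa$ or $\log\kappa$ uniformly in $n$. Because the order of the equation is exponential in $J$, the theorem does not exclude a better dependence on $\kappa$ for methods whose operation count grows with $n$.

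\section{Conclusions}\label{sec:concl}
Within matrix arithmetic, one weak noise channel raises the worst-case cost of a robust Riccati solver in large dimension from $O(\log\log(1/\eps))$ to $\Theta(\log(1/\eps))$ operations. This remains so when deterministic CAREs are solved exactly at unit cost and the scalar coefficients are chosen optimally. FP-CARE attains this bound, and among dimension-independent methods of bounded growth factor it also has the optimal dependence on $\kappa$. For robust rational iterations with fixed coefficients, quadratic convergence requires $\Omega(n^2)$ operations per step, and with block steps it requires, in large dimension, nearly the growth in matrix size found in \cite{gl}.

Two questions remain open. We do not know whether $n^{1/3}$ in Corollary~\ref{cor:theta} can be raised to $n$. We also have no lower bound for methods that use entrywise operations or dense auxiliary matrices.

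\section{Appendix}
We prove Lemma~\ref{lem:remez}. The inequality of Brudnyi and Ganzburg \cite{bg} states that
\[
\sup_V|P|\le(4\nu|V|/|S|)^j\sup_S|P|
\]
for a convex body $V\subset\mathbb R^\nu$, a measurable set $S\subset V$ of positive measure, and a real polynomial $P$ of degree at most $j$. It extends to complex coefficients by considering $\operatorname{Re}(e^{i\varphi}P)$.

We may assume that $0<\delta\le M$. Choose $j\ge0$ with $h^{j+1}<\delta/M\le h^j$, and let $P$ be the Taylor polynomial of $f$ of degree $j$. For $\|\theta\|_\infty\le h$, Cauchy's estimate gives $|f-P|\le2Mh^{j+1}\le2\delta$. Thus $|P|\le3\delta$ on half of $\mathcal C$, and hence $|P|\le3\delta(8\nu)^j$ on all of $\mathcal C$.

Let $\theta=\theta'+i\theta''$ with $\theta'$, $\theta''$ real and $\|\theta\|_\infty\le h/2$. The polynomial $t\mapsto P(\theta'+t\theta'')$ is bounded by $3\delta(8\nu)^j$ on $[-1,1]$. By Bernstein's inequality, its modulus at $t=i$ exceeds this bound by a factor of at most $(1+\sqrt2)^j\le3^j$. Therefore
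\[
 |f(\theta)|\le3\delta(24\nu)^j+2\delta=3\delta h^{-j/2}+2\delta\le5\sqrt{M\delta}.
\]

\end{document}
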